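# Small witnesses and the gap between testing and learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of VC dimension $d$ can be tested from labeled examples, under an arbitrary distribution, with a number of samples linear in $d$, which is also the cost of learning it. A few classes are known to be testable with polynomially fewer samples, but no general criterion has explained when this happens. We give such a criterion in terms of *witnesses*, which are sets of examples that no hypothesis fits. If every witness contains one of size at most $t$, then $O(t^2d^{1-1/t}/\varepsilon)$ samples suffice. The previous general bound had the size of the domain in place of $d$. A robust version $\tau(\varepsilon)$ of the witness size determines the exact exponent for every family of classes closed under direct sums. Away from the jumps of $\tau$, the optimal sample complexity is $\Theta(d^{1-1/\tau(\varepsilon)})$ when $\tau(\varepsilon)$ is finite and $d^{1-o(1)}$ otherwise. As an application, $H$-freeness of an edge distribution is testable with $O(\mathrm{ex}(n,H)^{1-1/e(H)}/\varepsilon)$ samples for every graph $H$. This bound is tight up to $n^{o(1)}$ for all $K_{2,r}$ and all grids.

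## 1 Introduction

Before fitting a hypothesis class to data, one may want to check that the class is appropriate. *Distribution-free sample-based testing* (Goldreich, Goldwasser and Ron, 1998) formalizes this task. The tester receives the same labeled examples as a PAC learner. It must decide whether the labels come from the class or every hypothesis has error at least $\varepsilon$. For fixed small $\varepsilon$, a class of VC dimension $d$ can be tested with $O(d)$ examples, and learning it takes $\Theta(d)$ (Ehrenfeucht et al., 1989). A preliminary test is most useful when it costs much less than this.

Blais, Ferreira Pinto and Harms (2021) ask which classes can be tested more efficiently than they can be learned, and Ferreira Pinto and Harms (2025, Sec. 1.3) record the question as open. For many classes the saving is at most logarithmic. Polynomial savings are known for monotone functions, juntas, and several graph properties.

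The general tool behind many of these savings is a birthday lemma. If violations on a domain $X$ can be certified by $t$ examples, then $O(|X|^{1-1/t}/\varepsilon)$ samples find one (Chen, Fei and Patel, 2024). This bound ignores the VC dimension and can exceed the cost of learning. Fei (2026) improved on it for squares, trees and cliques in the setting where the examples are random edges of a graph. Each case required its own argument. Fei leaves general forbidden subgraphs open and points to a specific obstacle: even for the square, the Turán bound could not be used as a black box.

Here we show that the domain size can always be replaced by the VC dimension. For subgraph-freeness the VC dimension is the Turán number, so this removes the obstacle for every forbidden graph. We then show that witness size is the right parameter. For every family of classes closed under direct sums, a robust form of it gives the optimal exponent of $d$, even for testers with two-sided error. For these families, the result settles when testing is polynomially cheaper than learning. For an individual class we obtain an upper bound, which need not be tight.

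Section 2 defines the model and the two notions of witness size. We give the upper bound in Section 3 and compare it with earlier work in Section 4. Section 5 contains the matching lower bound and the characterization. In Section 6 we derive sharp rates for several concrete classes. Proofs are in the appendices.

## 2 Witness size: worst-case and robust

Let $X$ be a countable set, and let $\mathcal C\subseteq\{0,1\}^X$ be a nonempty class of finite VC dimension. An *instance* is a probability distribution $P$ on $X\times\{0,1\}$ that is supported on the graph of some function $f$. Its distance to the class is
$$
\operatorname{dist}(P,\mathcal C)=\inf_{h\in\mathcal C}P\{(x,y):h(x)\ne y\}.
$$
We call $P$ *$\varepsilon$-far* if this distance is at least $\varepsilon$.

A tester receives independent draws from $P$. It must accept with probability at least $2/3$ if $f\in\mathcal C$, and reject with probability at least $2/3$ if $P$ is $\varepsilon$-far. We write $\operatorname{sam}(\mathcal C,\varepsilon)$ for the least positive number of draws that suffices.

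A set of labeled points is *realizable* if some $h\in\mathcal C$ agrees with all of it. A *witness* is a finite subset of the graph of a function that is not realizable. The *canonical tester* rejects exactly when its sample contains a witness, so it never rejects a member of $\mathcal C$.

### 2.1 The Helly number

**Definition 2.1.** The *Helly number* of $\mathcal C$ is the least $t\ge1$ such that every witness contains a witness of size at most $t$. It is infinite if there is no such $t$.

Up to conventions on infinite and contradictory samples, this is the dual Helly number used by Bousquet et al. (2020) to study proper learning.

**Example 2.2.** For monotone functions on a finite poset, a minimal witness is a pair $x<y$ labeled $1,0$. The Helly number is at most 2, and the VC dimension is the width of the poset.

**Example 2.3.** Fix a graph $H$ with $e(H)\ge1$ edges. Let $X$ be the edge set of $K_n$, and let $\mathcal C$ consist of the indicators of $H$-free graphs. A minimal witness is a copy of $H$ labeled by ones, so the Helly number is at most $e(H)$. An edge set is shattered exactly when it is $H$-free. The VC dimension is therefore the Turán number $\mathrm{ex}(n,H)$, the largest number of edges in an $H$-free graph on $n$ vertices.

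### 2.2 The witness profile

A large minimal witness need not matter at a fixed distance $\varepsilon$, since every far instance might also contain a small one. The next definition accounts for this.

**Definition 2.4.** For $0\le\varepsilon<1$, let $\tau_{\mathcal C}(\varepsilon)$ be the least $t\ge1$ such that every instance with $\operatorname{dist}(P,\mathcal C)>\varepsilon$ has a witness of size at most $t$ in its support. It is infinite if there is no such $t$. We call $\tau_{\mathcal C}$ the *witness profile* of $\mathcal C$.

The profile is nonincreasing. The uniform distribution on a witness has positive distance, and the support of any instance at positive distance contains a witness. Hence $\tau_{\mathcal C}(0)$ is the Helly number. If the Helly number is $t<\infty$, then $\tau_{\mathcal C}(\varepsilon)=t$ for all $\varepsilon<1/t$, as the uniform distribution on a largest minimal witness shows.

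**Example 2.5.** Let $\mathcal C_N$ consist of the nonzero functions on $[N]=\{1,\dots,N\}$. Its only witness is the all-zero labeling, and the largest possible distance is $1/N$. Its profile equals $N$ for $\varepsilon<1/N$ and equals 1 otherwise.

## 3 Testing by thinning a larger sample

We analyze the tester's sample as a random subset of a larger sample, which is used only in the proof. The larger sample is big enough for uniform convergence, so it contains many disjoint witnesses. Very few of its points are then needed for one witness to survive.

Say that a sequence $Z_1,\dots,Z_M$ contains $k$ *disjoint witnesses* if there are $k$ disjoint sets of indices, each of which indexes a witness. The same labeled point may occur at several indices.

**Packing.** Uniform convergence makes the empirical distribution far from the class, and it stays far when a small fraction of the indices is deleted.

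**Lemma 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal C$ have VC dimension at most $d$. Let $0\le\varepsilon'<\varepsilon\le1$ and $\gamma=\varepsilon-\varepsilon'$, and suppose that $\tau_{\mathcal C}(\varepsilon')\le t<\infty$. If $\ell\ge1$ and $M\ge C_0(d+\ell)/\gamma^2$, then with probability at least $1-e^{-\ell}$, a sequence of $M$ draws from an $\varepsilon$-far instance contains at least $\gamma M/(2t)$ disjoint witnesses of size at most $t$.*

**Thinning.** A random subsequence of an iid sequence is again iid, and disjoint witnesses survive independently.

**Lemma 3.2.** *Let $k>0$. Suppose that, with probability at least $1-e^{-\ell}$, a sequence of $M$ draws from $P$ contains at least $k$ disjoint witnesses of size at most $t$. If*
$$
m\ge 2M(\ell/k)^{1/t}+\ell,
$$
*then $m$ draws from $P$ contain a witness with probability at least $1-3e^{-\ell}$.*

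These lemmas give the general upper bound.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $\mathcal C$ have VC dimension at most $d$, let $t$ be a positive integer, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Put*
$$
\ell=\log(4/\delta),\qquad \psi=(d+\ell)^{1-1/t}\,\ell^{1/t}.
$$
*The canonical tester with $m$ draws rejects every $\varepsilon$-far instance with probability at least $1-\delta$ in each of the following cases.*

*(a) We have $\tau_{\mathcal C}(\varepsilon')\le t$ for some $\varepsilon'<\varepsilon$, and $m\ge C\psi/(\varepsilon-\varepsilon')^2$.*

*(b) The Helly number of $\mathcal C$ is at most $t$, and $m\ge Ct^2\psi/\varepsilon$.*

The constant in (a) does not depend on $t$. Thus, at fixed $\varepsilon$, every sequence of classes with $d\to\infty$ and Helly number $o(\log d)$ is testable with $o(d)$ samples. This threshold is sharp.

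**Proposition 3.4.** *There are classes of arbitrarily large VC dimension $d$ with Helly number $O(\log d)$ and $\operatorname{sam}(\mathcal C,1/4)\ge d/16$.*

## 4 Related work and connection to birthday bounds

Birthday arguments appear in monotonicity testing over posets (Fischer et al., 2002) and in distribution-free testing of monomials (Dolev and Ron, 2011). Goldreich and Ron (2016) use them to convert certain query-based testers into sample-based ones. The closest general statement to Theorem 3.3 is Lemma 2.2 of Chen, Fei and Patel (2024), which gives $O(|X|^{1-1/t}/\varepsilon)$ for fixed $t$. Since $d\le|X|$, Theorem 3.3(b) implies the resulting testing bound. It also applies to infinite domains.

Fei (2026) proves the upper bounds $O(n^{9/8}/\varepsilon)$ for square-freeness, $O(n^{1-1/t}/\varepsilon)$ for freeness from a tree with $t$ edges, and $O(n^{2/3}/\varepsilon)$ for being a clique. All three follow from Theorem 3.3(b). For the first two, use Example 2.3 with Turán numbers $O(n^{3/2})$ and $O(n)$. For the third, there are at most $2^n$ cliques, so $d\le n$. Every witness contains a non-edge together with two edges that cover its endpoints, so the Helly number is at most 3.

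Blais, Ferreira Pinto and Harms (2021) obtain polynomial savings for monotone functions and juntas. Beretta, Harms and Koch (2026) determine the optimal rate for $k$-juntas on $n$ variables. These juntas form a union of $U=\binom nk$ classes, each with VC dimension $2^k$ and Helly number at most 2. Taking $\delta=1/(3U)$ in Theorem 3.3(b) recovers their upper bound $O\big((\sqrt{2^k\log U}+\log U)/\varepsilon\big)$ for $0<k<n$.

For classes with large witnesses, Blais, Ferreira Pinto and Harms (2021) prove lower bounds of order $d/\log d$ under a condition on their lower VC dimension. This order is attained for support size (Ferreira Pinto and Harms, 2025; Wang, 2026), while halfspaces allow no saving (Chen et al., 2026).

Our proofs use several familiar devices. An auxiliary sample already appears in Vapnik and Chervonenkis (1971). The reduction in part (b) uses the weight subtraction of Bar-Yehuda and Even (1981). Poissonization and moment matching are standard in lower bounds for distribution testing (Raskhodnikova et al., 2009; Valiant, 2011). Our lower bound adds a construction that matches moments for an arbitrary class with an arbitrarily small loss of distance.

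## 5 Exact exponents under direct sums

**Model.** The *direct sum* $\mathcal C\oplus\mathcal C'$ is the class on the disjoint union of the two domains in which a hypothesis is chosen separately on each part. Write $\mathcal C^R$ for the direct sum of $R$ copies of $\mathcal C$. Testing $\mathcal C^R$ means checking that each of $R$ tasks is explained by its own member of $\mathcal C$.

VC dimension is additive under direct sums. The distance of an instance to a direct sum is the weighted average of its conditional distances on the parts. It follows that
$$
\tau_{\mathcal C\oplus\mathcal C'}=\max(\tau_{\mathcal C},\tau_{\mathcal C'}).\tag{1}
$$

Let $\mathfrak F$ be a nonempty family of classes of finite VC dimension that is closed under direct sums. Examples include monotone functions on finite posets, binary linear codes, and solution sets of formulas over a fixed Boolean constraint language. Define
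$$
\tau_{\mathfrak F}(\varepsilon)=\sup_{\mathcal C\in\mathfrak F}\tau_{\mathcal C}(\varepsilon),
\qquad
S_{\mathfrak F}(d,\varepsilon)=\sup_{\mathcal C\in\mathfrak F:\ \mathrm{VC}(\mathcal C)\le d}\operatorname{sam}(\mathcal C,\varepsilon).
$$
Call $\varepsilon\in(0,1)$ *regular* if $\tau_{\mathfrak F}(\varepsilon')=\tau_{\mathfrak F}(\varepsilon)$ for some $\varepsilon'<\varepsilon$. Each value of the profile is taken at no more than one irregular point, so there are only countably many irregular points.

**Moments.** For a lower bound, we give each task a random finite measure on labeled points. For a finite set $Z$ of labeled points and $v\in\mathbb R_+^Z$, write
$$
|v|=\sum_{z\in Z}v_z,\qquad D(v)=\min_{h\in\mathcal C}\sum_{(x,y)\in Z:\ h(x)\ne y}v_{(x,y)}.
$$
When small witnesses are absent, realizable measures can imitate far ones in all low moments.

**Lemma 5.1.** *Suppose that $\tau_{\mathcal C}(\varepsilon)\ge t\ge2$. There are a finite subset $Z$ of the graph of a function and random vectors $V^0,V^1\in\mathbb R_+^Z$, each taking finitely many values, such that:*

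*(i) the support of $V^0$ is always realizable;*

*(ii) $\mathbb E D(V^1)>\varepsilon\,\mathbb E|V^1|$;*

*(iii) $\mathbb E g(V^0)=\mathbb E g(V^1)$ for every polynomial $g$ of degree at most $t-1$.*

Under Poisson sampling at a small rate $\lambda$, the two resulting laws for one task differ by $O(\lambda^t)$ in total variation. This gives the next lemma.

**Lemma 5.2.** *If $t$ is a positive integer and $\tau_{\mathcal C}(\varepsilon)\ge t$, then $\operatorname{sam}(\mathcal C^R,\varepsilon)=\Omega(R^{1-1/t})$ as $R\to\infty$. The constant may depend on $\mathcal C$, $\varepsilon$ and $t$.*

**The exponent.** The upper and lower bounds now meet.

**Theorem 5.3.** *Let $\mathfrak F$ be closed under direct sums, and let $\varepsilon$ be regular. As $d\to\infty$,*
$$
S_{\mathfrak F}(d,\varepsilon)=
\begin{cases}
\Theta\big(d^{\,1-1/\tau_{\mathfrak F}(\varepsilon)}\big)&\text{if }\tau_{\mathfrak F}(\varepsilon)<\infty,\\[2pt]
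d^{\,1-o(1)}&\text{if }\tau_{\mathfrak F}(\varepsilon)=\infty.
\end{cases}
$$
*The constants may depend on $\mathfrak F$ and $\varepsilon$. The canonical tester attains the upper bounds, and the lower bounds hold for all testers.*

*Moreover, the following are equivalent:*

*(i) for every $\varepsilon\in(0,1)$ there is $c>0$ with $S_{\mathfrak F}(d,\varepsilon)=O(d^{1-c})$;*

*(ii) $\tau_{\mathfrak F}(\varepsilon)<\infty$ for every $\varepsilon\in(0,1)$.*

At regular points, the only possible exponents are therefore $0,\frac12,\frac23,\frac34,\dots$ and $1$. Applied to the powers of a single class, the theorem shows that testing many tasks takes much less than one example per task.

**Corollary 5.4.** *For every class $\mathcal C$ of finite VC dimension, $\tau_{\mathcal C}(\varepsilon)$ is finite for all $\varepsilon\in(0,1)$. At every regular point of this profile,*
$$
\operatorname{sam}(\mathcal C^R,\varepsilon)=\Theta\big(R^{1-1/\tau_{\mathcal C}(\varepsilon)}\big).
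$$

**Example 5.5.** Let $\mathfrak F$ consist of all finite direct sums of the classes in Example 2.5. Its Helly numbers are unbounded. However, when $1/\varepsilon$ is not an integer, $\varepsilon$ is regular and $\tau_{\mathfrak F}(\varepsilon)=\lfloor1/\varepsilon\rfloor$. The sample complexity is $\Theta(d^{1-1/\lfloor1/\varepsilon\rfloor})$. So the Helly number alone does not determine the exponent.

## 6 Applications

In this section $\varepsilon$ is at most a sufficiently small positive constant. All constants may depend on the forbidden graph $H$, but not on $\varepsilon$ or on the size of the domain.

Let $\mathcal G_n^H$ be the class of $H$-free graphs from Example 2.3. A *grid* is the Cartesian product of two paths, each with at least two vertices.

**Theorem 6.1.** *For every fixed graph $H$ with $t\ge2$ edges,*
$$
\operatorname{sam}(\mathcal G_n^H,\varepsilon)=O\big(\mathrm{ex}(n,H)^{1-1/t}/\varepsilon\big).
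$$
*If $H$ is a grid, or $H=K_{2,r}$ with $r\ge2$, then*
$$
n^{\frac32(1-\frac1t)}e^{-O(\sqrt{\log n})}/\varepsilon
\ \le\ \operatorname{sam}(\mathcal G_n^H,\varepsilon)\ \le\
O\big(n^{\frac32(1-\frac1t)}/\varepsilon\big).
$$

The upper bound also applies to testing whether the support of an unlabeled edge distribution is $H$-free, since we may label every edge by 1. At fixed $\varepsilon$, the lower bound transfers to that model by Proposition 1.4 of Fei (2026), which shows that the two sample complexities differ by a factor $O(1/\varepsilon)$.

**Theorem 6.2.** *(a) Let $n\ge2$, and let $w$ be the width of the product order on $[n]^k$. As $w\to\infty$, testing monotonicity on $[n]^k$ takes $\Theta(\sqrt w/\varepsilon)$ samples.*

*(b) Testing whether a subset of $[n]^2$ is the intersection of $[n]^2$ with a convex set takes $\Theta(n^{4/9}/\varepsilon)$ samples.*

The table compares rates at fixed $\varepsilon$. The earlier upper bound is the smaller of the learning bound and the birthday bound. The last row uses $\mathrm{ex}(n,C_{2k})=O(n^{1+1/k})$ (Bondy and Simonovits, 1974).

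| Class | Order of VC dimension | Earlier upper bound | This paper |
|---|---|---|---|
| Monotone on $[n]^k$, fixed $k\ge2$ | $n^{k-1}$ | $n^{k/2}$ | $\Theta(n^{(k-1)/2})$ |
| Monotone on $\{0,1\}^k$ | $2^k/\sqrt k$ | $2^{k/2}$ | $\Theta(2^{k/2}k^{-1/4})$ |
| Convex sets in $[n]^2$ | $n^{2/3}$ | $n^{2/3}$ | $\Theta(n^{4/9})$ |
| $K_{2,r}$-free, $r\ge3$ | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2-3/(4r)\pm o(1)}$ |
| Free of a grid with $t>4$ edges | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2-3/(2t)\pm o(1)}$ |
| $C_{2k}$-free, $k\ge3$ | at most $n^{1+1/k}$ | $n^{1+1/k}$ | $O(n^{1+(k-1)/(2k^2)})$ |

## 7 Conclusions

Every class with bounded witness size can be tested with polynomially fewer samples than its VC dimension. For families closed under direct sums, the witness profile gives a necessary and sufficient condition for such a saving, and it gives the exact exponent away from its jumps. The same upper bound turns every Turán estimate into a tester for edge distributions.

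Three questions remain. We have not determined the rate at a jump of the profile. We have not optimized the factor $t^2$ in Theorem 3.3(b). Finally, we have not determined the sample complexity of $H$-freeness for every $H$. In particular, we do not know whether $O(n^{10/9})$ is optimal for the 6-cycle.

## Appendix A: Overview

Appendix B proves the general results of Sections 3 and 5. Appendix C gives a lower bound for classes that contain many independent witnesses, and uses it to prove the results of Section 6.

## Appendix B: Proofs of the general results

We first prove the packing and thinning lemmas, which yield Theorem 3.3. We then construct the measures of Lemma 5.1 and compare their Poisson samples to obtain Lemma 5.2. Theorem 5.3 combines these two bounds.

### B.1 Preliminaries

**Notation.** For a multi-index $\alpha\in\mathbb N_0^Z$, write $|\alpha|=\sum_z\alpha_z$, $v^\alpha=\prod_zv_z^{\alpha_z}$ and $\alpha!=\prod_z\alpha_z!$. The coordinate vectors are $e_z$, and $\delta_v$ is the point mass at $v$. For a real number $c$, write $c^+=\max(c,0)$ and $c^-=\max(-c,0)$.

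**Useful results.** We use the VC uniform convergence theorem in its sharp form (see Shalev-Shwartz and Ben-David, 2014, Thm. 6.8).

**Theorem B.1.** *There is an absolute constant $C_0\ge1$ such that the following holds. Let $\mathcal C$ have VC dimension at most $d$, let $\gamma\in(0,1]$ and $\ell\ge1$, and let $M\ge C_0(d+\ell)/\gamma^2$. With probability at least $1-e^{-\ell}$ over $M$ iid examples, the empirical error of every $h\in\mathcal C$ is within $\gamma/2$ of its true error.*

### B.2 Upper bounds

**Proof of Lemma 3.1.** On the event in Theorem B.1, every hypothesis errs on at least $(\varepsilon-\gamma/2)M$ indices. We work on this event and delete indices in rounds.

Suppose that fewer than $\gamma M/2$ indices have been deleted. Then every hypothesis errs on more than $\varepsilon'M$ of the remaining indices. In particular, some indices remain. Their empirical distribution is an instance, and its distance exceeds $\varepsilon'$ because at most $M$ indices remain and there are only finitely many error patterns. Its support therefore contains a witness of size at most $t$. Choose one remaining index for each point of this witness, and delete these indices.

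We continue until at least $\gamma M/2$ indices have been deleted. This takes at least $\gamma M/(2t)$ rounds, and different rounds use disjoint indices. ∎

**Proof of Lemma 3.2.** Let $q=\min\{1,(\ell/k)^{1/t}\}$. Draw $M$ examples and retain each index with probability $q$, independently of everything else. Given a sample with at least $k$ disjoint witnesses of size at most $t$, the probability that none is retained in full is at most
$$
(1-q^t)^k\le e^{-\ell}.
$$
The number $N$ of retained indices is binomial, so
$$
\mathbb P(N>m)\le e^{-m}\,\mathbb Ee^N\le e^{-m+(e-1)qM}\le e^{-\ell}.
$$
Thus, with probability at least $1-3e^{-\ell}$, we have $N\le m$ and the retained sample contains a witness.

Conditionally on the set of retained indices, the retained sample consists of $N$ iid draws from $P$. When $N\le m$, append $m-N$ fresh draws. The result is distributed as $m$ iid draws, and it contains any witness that the retained sample contains. ∎

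**Proof of Theorem 3.3.** *Part (a).* Let $\gamma=\varepsilon-\varepsilon'$ and $M=\lceil C_0(d+\ell)/\gamma^2\rceil$. Apply the two lemmas with $k=\gamma M/(2t)$. Since $2t\le2^t$ and $M\le2C_0(d+\ell)/\gamma^2$,
$$
M(\ell/k)^{1/t}=(2t)^{1/t}\gamma^{-1/t}M^{1-1/t}\ell^{1/t}\le4C_0\psi/\gamma^2.
$$
Also $\ell\le\psi$. Hence any $m\ge9C_0\psi/\gamma^2$ gives failure probability at most $3e^{-\ell}<\delta$.

*Part (b).* Let $P$ be $\varepsilon$-far. Restrict $P$, without renormalizing, to a finite set of mass at least $1-\varepsilon/2$. Every hypothesis has error mass at least $\varepsilon/2$ under this restriction.

While the support of the current measure is not realizable, choose a witness $W$ in it of size at most $t$. Let $\lambda_W$ be the least current mass of a point of $W$, and subtract $\lambda_W$ from every point of $W$. Each step shrinks the support, so the process ends. Let
$$
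\mu=\sum_W\lambda_W\mathbf 1_W\le P
$$
be the total measure subtracted.

Some hypothesis has no error on the remaining measure. Its error mass on the restriction is at most $|\mu|$, so $|\mu|\ge\varepsilon/2$. On the other hand, every hypothesis errs on at least one point of every chosen $W$. Its error mass under $\mu$ is thus at least $\sum_W\lambda_W\ge|\mu|/t$. So $P'=\mu/|\mu|$ is $(1/t)$-far, and $P$ is a mixture that gives $P'$ weight at least $\varepsilon/2$.

Apply part (a) to $P'$ with distance parameters $1/t$ and $0$. It shows that $m'=\lceil9C_0t^2\psi\rceil$ draws from $P'$ contain a witness except with probability $3e^{-\ell}$. Among $m\ge16m'/\varepsilon$ draws from $P$, the number that come from the component $P'$ is binomial with mean at least $8m'$. By the Chernoff bound, it is less than $m'$ with probability at most $e^{-m'}\le e^{-\ell}$. The total failure probability is at most $4e^{-\ell}=\delta$. ∎

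### B.3 Matching moments

**Proof of Lemma 5.1.** By assumption, some instance $P$ has distance greater than $\varepsilon$ and has no witness of size at most $t-1$ in its support. Conditioning on a finite set of mass close enough to 1 preserves both properties. We may therefore assume that $Z=\operatorname{supp}P$ is finite, and regard $P$ as a vector in $\mathbb R_+^Z$.

Let $A=\{\alpha:1\le|\alpha|\le t-1\}$, and define $\phi(v)=(v^\alpha)_{\alpha\in A}$. Call $v\in\mathbb R_+^Z$ *sparse* if it has at most $t-1$ nonzero coordinates. Every sparse vector has realizable support.

The vectors $\phi(v)$ with $v$ sparse span $\mathbb R^A$. To see this, suppose that a polynomial $\sum_{\alpha\in A}b_\alpha v^\alpha$ vanishes on all sparse vectors. For each $T\subseteq Z$ with $|T|\le t-1$, it vanishes on $\mathbb R_+^T$. Hence $b_\alpha=0$ whenever $\alpha$ is supported in $T$. Every $\alpha\in A$ is supported in some such $T$, so the polynomial is zero.

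Fix sparse vectors $v_1,\dots,v_J$ such that the $\phi(v_j)$ form a basis, and put
$$
r=\phi(P)-\sum_{z\in Z}\phi(P_ze_z).
$$
We have $r_\alpha=0$ whenever $|\alpha|=1$. For $K\ge1$, let $c_j=c_j(K)$ be the solution of
$$
\sum_jc_jv_j^\alpha=K^{-|\alpha|}r_\alpha\qquad(\alpha\in A).
$$
The matrix of this system does not depend on $K$, and the right side is $O(K^{-2})$. Hence $c_j=O(K^{-2})$. Multiplying each equation by $K^{|\alpha|}$ and rearranging gives
$$
\phi(P)+\sum_jc_j^-\phi(Kv_j)=\sum_z\phi(P_ze_z)+\sum_jc_j^+\phi(Kv_j).\tag{2}
$$

Define two finite measures on $\mathbb R_+^Z$ by
$$
\nu_0=\sum_z\delta_{P_ze_z}+\sum_jc_j^+\delta_{Kv_j},
\qquad
\nu_1=\delta_P+\sum_jc_j^-\delta_{Kv_j}.
$$
Let $\Lambda$ be the larger of their total masses. Let the law of $V^b$ be $\nu_b/\Lambda$, with any missing probability placed at the zero vector.

The vector $V^0$ is always sparse, which proves (i). Equation (2) and $\phi(0)=0$ prove (iii). Finally, $D$ vanishes on sparse vectors, so
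$$
\frac{\mathbb ED(V^1)}{\mathbb E|V^1|}
=\frac{\operatorname{dist}(P,\mathcal C)}{1+K\sum_jc_j^-|v_j|}
=\frac{\operatorname{dist}(P,\mathcal C)}{1+O(1/K)}.
$$
For large enough $K$ this exceeds $\varepsilon$, which proves (ii). ∎

**Proof of Lemma 5.2.** The case $t=1$ is immediate, so let $t\ge2$. Take $V^0,V^1$ from Lemma 5.1. Let $a=\mathbb E|V^0|=\mathbb E|V^1|>0$, and let $B$ bound both $|V^0|$ and $|V^1|$. Set
$$
\lambda=\frac{(10R)^{-1/t}}{2B}.
$$
In experiment $b\in\{0,1\}$, draw independent copies $V_1,\dots,V_R$ of $V^b$. Given these, observe independent counts $N_{i,z}\sim\mathrm{Poisson}(\lambda V_{i,z})$.

*The experiments are close.* Given $V_i=v$, the probability that task $i$ has count vector $\alpha$ is
$$
e^{-\lambda|v|}\frac{(\lambda v)^\alpha}{\alpha!}
=\sum_{j\ge0}\frac{(-\lambda|v|)^j}{j!}\,\frac{(\lambda v)^\alpha}{\alpha!}.
$$
The $(j,\alpha)$ term is a polynomial in $v$ of degree $j+|\alpha|$. Terms of degree less than $t$ have equal expectations in the two experiments. By the multinomial theorem, the absolute values of all terms of degree $s$ sum to $(2\lambda|v|)^s/s!$. The total variation distance for one task is therefore at most
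$$
\sum_{s\ge t}\frac{(2\lambda B)^s}{s!}\le(2\lambda B)^t=\frac1{10R},
$$
where we used $2\lambda B\le1$ and $\sum_{s\ge2}1/s!<1$. The tasks are independent, so the observations in the two experiments are within $1/10$ in total variation.

*A tester would separate them.* When $\sum_i|V_i|>0$, let $Q$ be the instance for $\mathcal C^R$ that gives point $z$ of task $i$ the mass $V_{i,z}/\sum_{i'}|V_{i'}|$. In experiment 0, the support of $Q$ is realizable. In experiment 1, the law of large numbers gives
$$
\operatorname{dist}(Q,\mathcal C^R)=\frac{\sum_iD(V_i)}{\sum_i|V_i|}>\varepsilon
$$
with probability $1-o(1)$.

In both experiments the total count $N$ has mean $\lambda Ra\to\infty$ and variance $O(\lambda R)$. Thus $N\ge m:=\lfloor\lambda Ra/2\rfloor$ with probability $1-o(1)$. Conditionally on the $V_i$ and on $N$, the observed points in uniformly random order are iid draws from $Q$.

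Suppose that a tester uses at most $m$ samples. Run it on the first of these points if $N\ge m$, and reject otherwise. This procedure accepts with probability at least $2/3-o(1)$ in experiment 0 and at most $1/3+o(1)$ in experiment 1. For large $R$ this contradicts the total variation bound. Hence $\operatorname{sam}(\mathcal C^R,\varepsilon)>m=\Omega(R^{1-1/t})$. ∎

### B.4 Exponents

**Proof of Theorem 5.3.** Fix any $\varepsilon\in(0,1)$ and a positive integer $t\le\tau_{\mathfrak F}(\varepsilon)$. Choose $\mathcal C\in\mathfrak F$ with $\tau_{\mathcal C}(\varepsilon)\ge t$, and let $d_0=\max\{1,\mathrm{VC}(\mathcal C)\}$. For $R=\lfloor d/d_0\rfloor\ge1$, the class $\mathcal C^R$ belongs to $\mathfrak F$ and has VC dimension at most $d$. Lemma 5.2 gives
$$
S_{\mathfrak F}(d,\varepsilon)=\Omega(d^{1-1/t}).\tag{3}
$$

Suppose that $\varepsilon$ is regular and $t=\tau_{\mathfrak F}(\varepsilon)$ is finite. Choose $\varepsilon'<\varepsilon$ with $\tau_{\mathfrak F}(\varepsilon')=t$. Theorem 3.3(a) gives the upper bound matching (3).

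Suppose instead that $\tau_{\mathfrak F}(\varepsilon)=\infty$. Then (3) holds for every $t$. By Theorem B.1 with $\gamma=\varepsilon$ and $\ell=2$, the canonical tester needs only $O(d/\varepsilon^2)$ draws. Thus $S_{\mathfrak F}(d,\varepsilon)=d^{1-o(1)}$.

The last case shows that (i) implies (ii). Theorem 3.3(a) with $\varepsilon'=\varepsilon/2$ shows that (ii) implies (i). ∎

**Proof of Corollary 5.4.** Let $d=\mathrm{VC}(\mathcal C)$. By Theorem B.1, a sample of size $\lceil C_0(d+1)/\varepsilon^2\rceil$ from any $\varepsilon$-far instance is a witness with positive probability. So $\tau_{\mathcal C}(\varepsilon)$ is finite. By (1), every $\mathcal C^R$ has the same profile as $\mathcal C$. Now apply Theorem 3.3(a) and Lemma 5.2. ∎

**Proof of Proposition 3.4.** Let $k$ be a large multiple of 4, and let $R=2^{k/4}$. Take the direct sum of $R$ copies of the class of linear functions on $\mathbb F_2^k$. Its VC dimension is $d=kR$. An inconsistent linear system in $k$ unknowns has an inconsistent subsystem of at most $k+1$ equations. So the Helly number is at most $k+1=O(\log d)$.

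Draw $m\le d/16$ uniform points of the domain. A given task receives at least $k/2$ of them with probability at most $(e/8)^{k/2}\le2^{-k/2}$. At most $k/2$ uniform vectors are linearly dependent with probability at most $2^{-k/2}$. Hence, except with probability $2\cdot2^{-k/4}$, the sampled vectors are linearly independent within every task.

On this event, the labels are independent uniform bits both for a uniformly random member of the class and for a uniformly random function. By Hoeffding's inequality and a union bound, the random function is $1/4$-far except with probability $2^{kR}e^{-R2^k/8}=o(1)$. So no tester with $m$ draws succeeds when $k$ is large. ∎

## Appendix C: Proofs for the applications

### C.1 Independent witnesses

Say that $\mathcal C$ has $R$ *independent witnesses of size $t$* if there are disjoint $t$-sets $B_1,\dots,B_R\subseteq X$ and labelings $\sigma_i$ of $B_i$ with the following property. A labeling of $\bigcup_iB_i$ is realizable if and only if, for every $i$, its restriction to $B_i$ differs from $\sigma_i$.

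The next lemma is a standard parity argument; compare Fei (2026, Sec. 7).

**Lemma C.1.** *For each $t\ge2$ there are $c_t,R_t>0$ such that the following holds. If $\mathcal C$ has $R\ge R_t$ independent witnesses of size $t$ and $\varepsilon\le1/(t2^t)$, then $\operatorname{sam}(\mathcal C,\varepsilon)\ge c_tR^{1-1/t}/\varepsilon$.*

**Proof.** Put $R'=R-1$ and $\theta=t2^t\varepsilon$. Spread mass $\theta$ uniformly over $B_1\cup\dots\cup B_{R'}$, and put the remaining mass on one point of $B_R$. Give $B_R$ a fixed labeling other than $\sigma_R$.

Independently for each $i\le R'$, label $B_i$ by flipping $\sigma_i$ on a random subset. In experiment 0 the subset is uniform among those of odd size, and in experiment 1 it is uniform among those of even size.

The labeling in experiment 0 is realizable. In experiment 1, each block keeps the labeling $\sigma_i$ with probability $2^{1-t}$. For large $R$, at least $2^{-t}R'$ blocks do so with probability at least $9/10$. In that case the distance is at least $2^{-t}\theta/t=\varepsilon$.

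In both experiments, the labels on any proper subset of one of these blocks are uniform. The observations can therefore be coupled to agree unless some $B_i$ with $i\le R'$ is sampled in full. With $m$ draws, this has probability at most $R'(m\theta/(tR'))^t$. That is at most $1/10$ when $m\le t(R')^{1-1/t}/(10\theta)$. A tester would have acceptance probabilities that differ by at least $2/3-(1/3+1/10)>1/10$, a contradiction. ∎

### C.2 Subgraph-freeness

The first bound in Theorem 6.1 follows from Example 2.3 and Theorem 3.3(b). The second upper bound follows from $\mathrm{ex}(n,H)=O(n^{3/2})$. This estimate is due to Kővári, Sós and Turán (1954) for $K_{2,r}$, and to Bradač et al. (2023) for every fixed grid.

For the lower bound, we construct a graph on at most $n$ vertices made of $n^{3/2}e^{-O(\sqrt{\log n})}$ edge-disjoint copies of $H$ and containing no other copy. Their edge sets, labeled by ones, are independent witnesses, so Lemma C.1 then finishes the proof. The construction combines a parabola with a Behrend set, following the method of Ruzsa (1993) and Timmons and Verstraëte (2015).

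We use the following form of Behrend's construction (Behrend, 1946; Ruzsa, 1993). For fixed $h$, there is a subset of $\{0,\dots,N\}$ of size $Ne^{-O(\sqrt{\log N})}$ in which
$$
a_1s_1+a_2s_2+a_3s_3=(a_1+a_2+a_3)s_4\tag{4}
$$
has only constant solutions, for all positive integers $a_i$ with sum at most $h$. To obtain it, let $J=\lceil\sqrt{\log N}\rceil$ and $b=\lfloor N^{1/J}/h\rfloor$. Take the $J$-digit numbers in base $hb$ with all digits less than $b$, and keep those whose digit vectors have the most common Euclidean norm. There are no carries in (4), so strict convexity forces equality.

**The graph.** Number the vertices of $H$ by $1,\dots,h$, in an order specified below. Choose a prime $p$ between $\frac12\sqrt{n/h}$ and $\sqrt{n/h}$, and let $L=\lfloor(p-1)/(6h)\rfloor$. Equation (4) is invariant under translation. We may thus choose a set of integers
$$
S\subseteq\big[L,\ (1+\tfrac1{2h})L\big],\qquad|S|\ge pe^{-O(\sqrt{\log p})},
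$$
in which (4) has only constant solutions.

Take disjoint copies $U_1,\dots,U_h$ of $\mathbb F_p^2$, which we call *parts*. For every $(x,y,s)\in\mathbb F_p^2\times S$, plant a copy of $H$ whose vertex $i$ is
$$
(x+is,\ y+i^2s^2)\in U_i.
$$
Let $G$ be the union of the planted copies. Along an edge from $U_i$ to $U_j$, the coordinates change by $((j-i)s,(j^2-i^2)s^2)$. Thus the edge determines $s$, which we call its *slope*. A vertex and a slope determine the planted copy. So the $p^2|S|=n^{3/2}e^{-O(\sqrt{\log n})}$ planted copies are edge-disjoint.

**Claim 1.** *Every 4-cycle of $G$ meets four different parts.*

Adjacent vertices lie in different parts. So if the claim fails, there are distinct $u,u'\in U_i$ with distinct common neighbors $w\in U_j$ and $w'\in U_k$. Let $a,a',b,b'$ be the slopes of $uw,u'w,uw',u'w'$. Computing $u'-u$ in two ways gives, modulo $p$,
$$
(j-i)(a-a')=(k-i)(b-b'),
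$$
$$
(j^2-i^2)(a^2-a'^2)=(k^2-i^2)(b^2-b'^2).
$$
Since $u\ne u'$, we have $a\ne a'$, and we may divide the second equation by the first:
$$
(i+j)(a+a')=(i+k)(b+b').
$$
Both sides are positive and at most $6hL<p$, so this holds over the integers.

If $j\ne k$, the ratio of the larger of $i+j$ and $i+k$ to the smaller exceeds $1+1/(2h)$. This is impossible by the choice of the interval containing $S$. If $j=k$, then $a-a'=b-b'$ and $a+a'=b+b'$ modulo $p$. Hence $a=b$ and $w=w'$, again a contradiction.

**Claim 2.** *A 4-cycle that visits parts $i<j<k<l$ in this cyclic order lies in one planted copy.*

Let $s_1,\dots,s_4$ be its successive slopes. The first coordinates give
$$
(j-i)s_1+(k-j)s_2+(l-k)s_3=(l-i)s_4\pmod p.
$$
Both sides are positive and less than $p$, so this is an instance of (4). All four slopes are therefore equal. Edges that share a vertex and a slope belong to the same planted copy, which proves the claim.

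**Grids.** Number the vertices of $H$ row by row, reversing direction in each new row. The only 4-cycles of $H$ are its unit squares, and each can be traversed in increasing order. By Claims 1 and 2, every 4-cycle of $G$ lies in one planted copy.

Now consider any copy of $H$ in $G$. Its unit squares cover its edges and are connected to one another through shared edges. Since planted copies are edge-disjoint, all these squares lie in the same planted copy. So the given copy is planted.

**The graphs $K_{2,r}$.** The case $r=2$ is a grid, so let $r\ge3$. Number the two vertices of degree $r$ by 1 and 3, and the others by $2,4,5,\dots,r+2$.

In any copy of $K_{2,r}$ in $G$, every two vertices lie on a common 4-cycle. By Claim 1, the copy has exactly one vertex $u_i$ in each part $U_i$. Only $U_1$ and $U_3$ are joined to more than two other parts, so $u_1$ and $u_3$ are its vertices of degree $r$. By Claim 2, each cycle $u_1u_2u_3u_l$ with $l\ge4$ lies in a planted copy. These cycles share the edge $u_1u_2$ and cover all the edges, so the given copy is planted. This proves Theorem 6.1. ∎

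### C.3 Monotonicity and convexity

**Proof of Theorem 6.2(a).** The upper bound follows from Example 2.2 and Theorem 3.3(b).

Three translates of $[\lfloor n/2\rfloor]\times[n]^{k-1}$ cover $[n]^k$. The smaller poset therefore has an antichain of size at least $w/3$. To each $x$ in this antichain, assign the pair
$$
(2x_1-1,x_2,\dots,x_k)<(2x_1,x_2,\dots,x_k),
$$
labeled $1,0$. Points from different pairs are incomparable. So these pairs are independent witnesses of size 2, and Lemma C.1 gives the lower bound. ∎

**Proof of Theorem 6.2(b).** A set is shattered by convex sets exactly when it is in strictly convex position. The largest such subset of $[n]^2$ has $\Theta(n^{2/3})$ points (Jarník, 1926), so $d=\Theta(n^{2/3})$.

The empty set is convex, so an $\varepsilon$-far instance has mass at least $\varepsilon$ on positive examples. Thus $O(1/\varepsilon)$ draws produce a positive point $o$ with probability at least $9/10$. The instance is also $\varepsilon$-far from the subclass of convex sets that contain $o$.

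A sample is unrealizable for this subclass exactly when some negative point lies in the convex hull of $o$ and the positive points. Triangulating that hull from $o$ shows that two positive points besides $o$ suffice. The subclass therefore has Helly number at most 3. By Theorem 3.3(b), another $O(d^{2/3}/\varepsilon)=O(n^{4/9}/\varepsilon)$ draws contain a witness for it with probability at least $9/10$. Together with $(o,1)$, this is a witness for the full class.

For the lower bound, take a strictly convex lattice polygon in $[\lfloor n/2\rfloor]^2$ with $\Omega(n^{2/3})$ vertices, and double its coordinates. Choose $\Omega(n^{2/3})$ vertex-disjoint sides. For each, take the two endpoints labeled 1 and the midpoint labeled 0. No convex set realizes such a triple.

Conversely, consider a labeling of all the triples that avoids this pattern on each of them, and take the convex hull of its positive points. Each chosen side lies on a supporting line of the polygon. The hull meets that line only in the hull of the positive points of the corresponding triple, so it contains no negative point. The triples are thus independent witnesses of size 3. Lemma C.1 gives $\Omega(n^{4/9}/\varepsilon)$. ∎
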